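# Hidden Spaces in Deep Function Machines: A Hierarchy That Depth and Width Cannot Cross

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep function machine is a neural network whose hidden layers are function spaces. In this paper we determine how the choice among these spaces affects what the machine can express. We show that machines with $L^q$ hidden layers approximate all machines with $L^p$ hidden layers, uniformly on bounded signals, if and only if $q$ lies between $p$ and $2$. In every other case a single $L^p$ layer stays a fixed distance from all $L^q$ machines, whatever their depth, width, operator norms and Lipschitz activations. The $L^p$ spaces therefore give a continuum of distinct expressive classes. We then show that Hilbert space is the most expressive function lattice. Every ReLU machine is exactly an $L^2$ machine, and one particular $L^2$ layer can be approximated only if some hidden space already contains arbitrarily wide Euclidean layers. Finally, we prove polynomial separations at finite resolution, with the optimal exponent when $2<q<\infty$.

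## 1 Introduction

The theory of neural expressivity has mostly compared two resources, depth and width. Networks that act on functions have a third: the space in which each hidden layer lives. Guss (2016) made this choice explicit in his deep function machines (DFMs), which attach a topological vector space to every node of a computational graph. In Section 4 of that paper he asked how the graph and the particular spaces affect expressiveness.

Much has since been learned about depth, and much less about the spaces. Is an operator network with $L^1$ layers as expressive as one with $L^2$ layers? Is there a best hidden space? Can a poor choice be repaired by adding layers or neurons?

**The Problem with Hidden Spaces.** Universal approximation theorems do not see these questions. At a fixed resolution all norms are equivalent, and a compact set of inputs is nearly finite dimensional. The hidden space becomes visible when one machine must handle signals of every resolution. Its layers are then bounded operators, which is the continuum form of a resolution independent bound on the weight matrices, and boundedness depends on the norm. We therefore compare machines on the whole set of signals of amplitude at most one.

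**Our Contribution.** First, we classify all inclusions between the classes of $L^p$ machines, $1\le p\le\infty$. Expressivity increases strictly as $p$ moves toward $2$ from either side, and the two sides are incomparable. Each separation is witnessed by one hidden layer and holds against every depth. We then pass to general function lattices, and prove that Hilbert layers are sufficient for ReLU machines and cannot be dispensed with. Lastly, we bound the cost of changing the hidden norm of an ordinary finite network.

The inclusions follow from classical factorization theory. The new content is that there are no others, even when the network may be redesigned freely and a constant error is allowed.

## 2 Background

We work with the DFMs whose hidden spaces are lattices, so that every Lipschitz activation acts on them as a Lipschitz map.

**Definition 2.1 (Nodes).** A *node* is a Banach function space over a $\sigma$-finite measure, a space $C(K)$ with $K$ compact Hausdorff, or a finite direct sum of these. A Banach function space is a Banach space $X$ of measurable functions such that $|y'|\le|y|$ and $y\in X$ imply $y'\in X$ and $\|y'\|\le\|y\|$. Points $\nu$ of the underlying set are *neurons*.

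**Definition 2.2 (Machines).** A *machine of depth $L$* is a map $\mathcal D:X_0\to X_{L+1}$ given by
$$z_1=T_0\xi+b_0,\qquad y_\ell(\nu)=g_\ell(\nu,z_\ell(\nu)),\qquad z_{\ell+1}=T_\ell y_\ell+b_\ell,\qquad \mathcal D\xi=z_{L+1}.$$
Here $X_0$ is a $C(K)$ space, $X_{L+1}$ is an $L^1$ space, $X_1,\dots,X_L$ are nodes, $T_\ell:X_\ell\to X_{\ell+1}$ is bounded and linear, and $b_\ell\in X_{\ell+1}$. Each $g_\ell(\nu,s)$ is $1$-Lipschitz in $s$, vanishes at $s=0$, and is measurable in $\nu$ (continuous on a $C(K)$ node).

The *gain* of $\mathcal D$ is $\prod_\ell\|T_\ell\|$. If every hidden node is a space $L^p(\mu_\ell)$, we call $\mathcal D$ an *$L^p$ machine*.

Skip connections are covered by forming direct sums and using identity activations. The operator neural networks of Guss, when their layers are bounded, are $L^1$ machines. Fourier neural operators with finitely many modes are $L^2$ machines.

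Let $I=[0,1]$. Unless stated otherwise, $X_0=C(I)$, $X_{L+1}=L^1(I)$, and
$$\operatorname{dist}(\mathcal D,\mathcal K)=\sup_{\|\xi\|_\infty\le1}\|\mathcal D\xi-\mathcal K\xi\|_1 .$$
A machine between any two spaces $L^r(I)$ and $L^s(I)$ restricts to one of this form, so our lower bounds apply to it.

Throughout we fix a non-affine $1$-Lipschitz function $g$ with $g(0)=0$, such as ReLU or $\tanh$.

**Definition 2.3 (Expressive Classes).** $\mathcal M_p$ is the closure, under $\operatorname{dist}$, of the $L^p$ machines of all depths whose activations all equal $g$.

We write $p'$ for the exponent conjugate to $p$, and $L^s_n$ for $\mathbb R^n$ with normalized counting measure. The pairing $\langle\cdot,\cdot\rangle$ on $L^s_n$ is normalized in the same way, while $a\cdot x$ and $|x|_2$ are the usual dot product and norm.

## 3 The Expressive Power of a Hidden Space

### 3.1 Expanding, Compressing and Euclidean Layers

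Our separations use three machines of depth one. For $2\le P<\infty$ we construct a bounded operator $\mathbf A:L^2(I)\to L^P(I)$ that, at infinitely many scales, spreads $k$ coordinates over about $k^{P/2}$ neurons. We also construct a contraction $\mathbf H$ on $L^2(I)$ that acts as a Hadamard transform at infinitely many scales. In Table 1, $\phi,\psi,\chi$ are fixed scalar functions, each computed by finitely many $g$-neurons.

**Table 1: The three witnesses.**

| Name | Form | Computed by one layer in | Not approximable with layers in |
|---|---|---|---|
| Expanding | $\phi(\mathbf A\xi)$ | $L^p$, $p\le P$ | $L^q$, for a given $q>P$ |
| Compressing | $\mathbf A^*\psi(\xi)$ | $L^p$, $p\ge P'$ | $L^q$, $q<P'$ |
| Euclidean | $\mathbf H\chi(\mathbf H\xi)$ | $L^2$ | any mixture of $L^q$, $q\ne2$, and $C(K)$ |

The last row is a case of a more general obstruction.

**Definition 3.1 (Euclidean Layers).** A node $X$ *contains Euclidean layers* if there is a constant $C$ such that, for every $N$, there are disjointly supported $f_1,\dots,f_N\in X$ with
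$$|c|_2\le\Big\|\sum_i c_if_i\Big\|\le C|c|_2\qquad\text{for all }c\in\mathbb R^N.$$

Neither $C(K)$ nor $L^q$ with $q\ne2$ has this property.

### 3.2 Related Work

Universal approximation of operators on compact sets goes back to Chen and Chen (1995). It was developed for integral layers by Guss (2016), Kovachki et al. (2023) and Lanthaler et al. (2023). Korolev (2021) treated ReLU as a lattice operation in two-layer networks. E and Wojtowytsch (2020), Chen (2023), Bartolucci et al. (2024) and Nakhleh and Nowak (2026) built function spaces for deep networks of infinite width.

Separation results mostly compare depths. Telgarsky (2016) and Safran (2026) do so under width constraints, and Parkinson et al. (2024) under a weight norm constraint. Anil et al. (2019), Neumayer et al. (2023) and Huang (2026) study networks whose layers have operator norm at most one. This last line of work is the closest to ours, but it asks what is lost when the gain must match the Lipschitz constant of the target. We allow any gain. To our knowledge, no earlier result separates two $L^p$ classes in this way at all depths, or classifies their inclusions.

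Several of our ideas come from Banach space theory. Johnson and Jones (1978) showed that an $L^p$ operator becomes an $L^2$ operator after a change of density. Rubio de Francia (1987) and Kalton et al. (2023) proved versions for lattices. Our inclusions apply this principle along a chain of layers. The gain in smoothness of a superposition operator between different $L^p$ spaces is classical (Appell and Zabrejko, 1990). The use of smoothness to obstruct uniform approximation on an infinite dimensional ball goes back to Nemirovskii and Semenov (1973).

### 3.3 Approximation Theory of Hidden Spaces

We give three results, all proved in the appendix.

**Theorem 3.2 (Space Hierarchy).** *Let $1\le p,q\le\infty$.*

1. *If $q$ lies between $p$ and $2$, endpoints included, then every $L^p$ machine equals an $L^q$ machine with the same depth and activations and at most twice the gain.*
2. *Otherwise there is an $L^p$ machine $\mathcal K$ of depth one, with activation $g$, such that $\operatorname{dist}(\mathcal D,\mathcal K)\ge1/8$ for every $L^q$ machine $\mathcal D$.*

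*Hence $\mathcal M_p\subseteq\mathcal M_q$ if and only if $q$ lies between $p$ and $2$, and the classes $\mathcal M_p$ are pairwise distinct.*

**Theorem 3.3 (Sufficiency of Hilbert Layers).** *Every ReLU machine, with arbitrary nodes, equals a ReLU $L^2$ machine of the same depth.*

**Theorem 3.4 (Necessity of Hilbert Layers).** *There are an $L^2$ machine $\mathcal K$ of depth one, with activation $g$, and a number $\varepsilon_0>0$ such that every machine $\mathcal D$ with $\operatorname{dist}(\mathcal D,\mathcal K)<\varepsilon_0$ has a hidden node that contains Euclidean layers. If that node is a direct sum, one of its summands contains them.*

Lipschitz constants alone cannot explain these separations. Each witness is Lipschitz from $L^2$ to $L^2$, and $L^2$ is isomorphic to a complemented subspace of $L^q$ for $1<q<\infty$. Each witness therefore factors through $L^q$ by Lipschitz maps. What fails is a factorization by linear maps and *pointwise* nonlinearities.

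The proof of Theorem 3.2 uses the first part to obtain the second. After a change of measure, the layers of an $L^q$ machine are bounded on $L^q$ and on $L^2$ at once. We measure first order changes in the stronger of these norms and Taylor remainders in the weaker one. Slightly smoothing the activations then gives the whole machine smoothness of order $\max(q/2,2/q)$, and this order does not decrease with depth. The witnesses are built so that no map this smooth comes close to them.

## 4 Hidden Spaces at Finite Resolution

The hierarchy is the limit of a statement about ordinary networks. For $q<\infty$, a finite network is an $L^q$ machine once its neurons are given positive masses. Its gain is then a product of weighted $\ell_q$ operator norms.

Let $\gamma(p,q)$ be the distance from $1/q$ to the closed interval with endpoints $1/p$ and $1/2$.

**Theorem 4.1 (Cost of a Change of Space).** *Let $q<\infty$ and $\gamma=\gamma(p,q)>0$. There are constants $c,C>0$, depending only on $p,q,g$, with the following property. For every large power of two $n$ there is a network $G:L^\infty_{k_0}\to L^1_{k_1}$, with $k_0,k_1\le n$, that has one hidden layer of at most $Cn$ neurons with activation $g$ and has $L^p$ gain at most $C$. Every $L^q$ machine $\Phi$ of depth $L$ and gain at most $B$ with $\sup_{\|x\|_\infty\le1}\|\Phi(x)-G(x)\|_1\le1/4$ satisfies*
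$$BL^2\ge c\,n^{\gamma}\quad\text{if }q>2,\qquad\qquad BL\ge c\,n^{q\gamma/2}\quad\text{if }q<2 .$$
*Conversely, every $L^p$ machine of depth one with $N$ neurons and gain $B$ equals an $L^q$ machine of depth one and gain at most $2N^\gamma B$.*

The width of $\Phi$ does not appear, and keeping the gain bounded forces depth polynomial in the resolution. For $q>2$ and fixed depth the two bounds match. In that range no new architecture improves, beyond a constant factor, on keeping the original network and changing its norm.

## 5 Conclusion

We have shown that the hidden space of a deep function machine is an expressive resource for which depth and width cannot substitute. The $L^p$ classes form two strictly ordered chains that meet at $p=2$. For ReLU machines no function lattice improves on $L^2$, and none matches it without containing Euclidean layers.

**Future Work.** Our witnesses output functions, and we have not classified machines with scalar output. For $q<2$, the optimal exponent in Theorem 4.1 lies between $q\gamma/2$ and $\gamma$, and we do not know its value. Hidden spaces that are not Banach lattices, such as Sobolev spaces, fall outside our arguments.

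## Appendix A: Theorems and Proofs

### A.1 Classical Tools

**(K) Krivine's inequality** (Lindenstrauss and Tzafriri, 1979, Theorem 1.f.14). A bounded operator $T$ between Banach lattices satisfies
$$\Big\|\Big(\sum|Tx_i|^2\Big)^{1/2}\Big\|\le K_G\|T\|\,\Big\|\Big(\sum|x_i|^2\Big)^{1/2}\Big\|$$
for all finite families, where $K_G<1.79$ is Grothendieck's constant. Between two $L^r$ spaces with the same $r$, the constant $K_G$ can be replaced by $1$ (Marcinkiewicz–Zygmund).

**(M) Maurey's factorization** (Maurey, 1974). Let $1\le r<2$, and let $S:Z\to L^r(\mu)$ be linear with $\|(\sum|Sz_i|^2)^{1/2}\|_r\le M(\sum\|z_i\|^2)^{1/2}$ for all finite families. Then there is $f\ge0$ with $\|f\|_r=1$ such that every $Sz$ vanishes where $f$ does and
$$\|Sz/f\|_{L^2(f^r\mu)}\le M\|z\|.$$

**(P) Pietsch domination** (Diestel et al., 1995, Chapter 2). Let $1\le s<\infty$, and let $S:C(K)\to Z$ be linear with $\sum\|Sy_i\|^s\le M^s\|\sum|y_i|^s\|_\infty$ for all finite families. Then $\|Sy\|\le M\|y\|_{L^s(\mu)}$ for some probability measure $\mu$ on $K$.

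**(R) Sign matrices** (Bennett et al., 1975). For $2\le P<\infty$ and all $n,k$, there is an $n\times k$ matrix of signs whose norm from $\ell_2^k$ to $\ell_P^n$ is at most $C_P\max(n^{1/P},k^{1/2})$.

We always take $n=2^m$, and let $k$ be the largest power of two with $k\le n^{2/P}$, with $m$ large enough that $k\ge2$. Dividing the matrix by $\sqrt k$ gives a matrix $A$, with rows $a_j$, such that
$$|a_{ji}|=k^{-1/2},\qquad|a_j|_2=1,\qquad\|A\|_{L^2_k\to L^P_n}\le C_P.\tag{A.1}$$
Its adjoint $A^*=\frac knA^{\mathsf T}$ has the same norm from $L^{P'}_n$ to $L^2_k$.

**(U) Scalar universality** (Leshno et al., 1993). Since $g$ is continuous and not a polynomial, the finite sums $\sum c_ig(\alpha_is+\beta_i)$ are dense in $C[-R,R]$ for every $R$. We call them *$g$-sums*.

We also use Gaussian smoothing. To *smooth an activation at scale $\tau>0$* is to replace $g_\ell(\nu,s)$ by $\tilde g(s)=\mathbb Eg_\ell(\nu,s+\tau Z)$, with $Z$ standard normal. Then
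$$|\tilde g-g_\ell|\le\tau,\qquad|\tilde g'|\le1,\qquad|\tilde g''|\le1/\tau,\qquad|\tilde g^{(i)}|\le C_i\tau^{1-i},$$
and consequently
$$|\tilde g(s+u)-\tilde g(s)-\tilde g'(s)u|\le\min\{2|u|,\ u^2/(2\tau)\}.\tag{A.2}$$

### A.2 Change of Measure

**Lemma A.1 (Normal Form).** *Let $\mathcal D$ be an $L^p$ machine of gain at most $B$, where $p<\infty$ and $p\ne2$. Put $p_-=\min(p,2)$ and $p_+=\max(p,2)$. There are probability measures $\bar\mu_\ell$ and positive functions $\theta_\ell$ such that, after the signals at node $\ell$ are divided by $\theta_\ell$, the following hold with respect to these measures.*

1. *$T_0$ is a contraction into $L^{p_+}$, and the hidden biases lie in $L^{p_+}$.*
2. *$T_1,\dots,T_{L-1}$ are contractions on $L^s$ for every $s\in[p_-,p_+]$.*
3. *$\|T_L\|_{L^{p_-}\to L^1}\le2B$.*

The rescaled activations $g_\ell(\nu,\theta_\ell(\nu)s)/\theta_\ell(\nu)$ are still $1$-Lipschitz.

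*Proof.* Suppose $p<2$. By (K), $T_0$ satisfies the hypothesis of (M) with $M=K_G\|T_0\|$. Let $f$ be the resulting function. Add to it a small multiple of a strictly positive $L^p$ function dominating $|b_0|$, and renormalize. Since $f^{p-2}$ is decreasing in $f$, this increases $M$ by a factor as close to $1$ as we wish. Now $f>0$ and $b_0/f$ is bounded.

Set $\bar\mu_1=f^p\mu_1$. Division by $f$ is an isometry onto $L^p(\bar\mu_1)$, and after it $T_0$ maps into $L^2(\bar\mu_1)$.

For $y_i\in L^2(\bar\mu_1)$, the constant one version of (K) gives
$$\Big\|\Big(\sum|T_1y_i|^2\Big)^{1/2}\Big\|_p\le\|T_1\|\,\Big\|\Big(\sum y_i^2\Big)^{1/2}\Big\|_{L^p(\bar\mu_1)}\le\|T_1\|\Big(\sum\|y_i\|_2^2\Big)^{1/2}.$$
So the same step applies to $T_1$ with $M=\|T_1\|$, and then to each later hidden layer. Each middle operator keeps its $L^p$ norm, and its $L^2$ norm is at most $1+\epsilon$ times as large, with $\epsilon>0$ arbitrary. The Riesz–Thorin theorem covers the intermediate exponents. Complexification costs nothing here, again by the constant one version of (K).

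Finally, multiply the $\theta_\ell$ by constants to move the whole gain into $T_L$, and choose $\epsilon$ with $K_G(1+\epsilon)^L\le2$.

If $p>2$, apply this argument to the adjoint chain, which starts with $T_L^*:L^\infty\to L^{p'}$. Dividing dual vectors by $f$ and signals by $f^{p'-1}$ is isometric onto $L^{p'}(f^{p'}\mu)$ and $L^p(f^{p'}\mu)$ respectively, and it preserves the pairing. Taking adjoints again gives the three claims. $\square$

*Proof of Theorem 3.2, part 1.* The case $p=q$ is trivial. For $p<\infty$, Lemma A.1 shows that the original formulas define an $L^q$ machine for the measures $\theta_\ell^{-q}\bar\mu_\ell$, with gain at most $2B$.

For $p=\infty$, identify each node with a space $C(K_\ell)$ by the Gelfand transform, which preserves pointwise activations. Minkowski's inequality gives
$$\sum\|v_i\|_1^2\le\Big\|\Big(\sum v_i^2\Big)^{1/2}\Big\|_1^2.\tag{A.3}$$
By (A.3), (K) and (P), there is a probability measure $\bar\mu_L$ for which $T_L$ has norm at most $K_G\|T_L\|$ on $L^2(\bar\mu_L)$, and hence on $L^q(\bar\mu_L)$.

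For $1\le\ell<L$, each functional $y\mapsto(T_\ell y)(\nu)$ is a measure of mass at most $\|T_\ell\|$. Therefore $\sum|T_\ell y_i|^q\le\|T_\ell\|^q\|\sum|y_i|^q\|_\infty$ pointwise. Integrating against $\bar\mu_{\ell+1}$ and applying (P) produces $\bar\mu_\ell$ with no increase in norm. The norm of $T_0$ does not increase either. $\square$

When an $L^q$ machine $\Phi$ is in normal form, let $\tilde\Phi$ be the machine obtained by smoothing every activation at a constant scale $\tau$. Each layer adds at most $\tau$ to the error in $L^{q_-}$, so
$$\sup_x\|\tilde\Phi(x)-\Phi(x)\|_1\le2BL\tau.\tag{A.4}$$

### A.3 Expanding Layers

Fix $2\le P<q<\infty$ and put $d=\lceil q/2\rceil$. Write $\Delta_vF(x)=F(x+v)-F(x)$. Constants in this section depend only on $P,q,g$.

**Lemma A.2 (Smoothness at Every Depth).** *For a smoothed $L^q$ machine in normal form, the last hidden signal satisfies*
$$\|\Delta_v^d\,\tilde y_L(x)\|_2\le C\tau\,(L\|v\|_\infty/\tau)^{q/2}\qquad\text{for all }x,v.$$

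*Proof.* Divide all signals by $\tau$, so that the derivatives of the activations are bounded by constants. Put $\kappa=\|v\|_\infty/\tau$ and $r=d-1$, so that $1\le r<q/2\le r+1$.

Along the segment $x+tv$, $0\le t\le d$, we write each signal as
$$Q(t)+E(t),\qquad Q(t)=\sum_{i=0}^rc_it^i,$$
where the $c_i$ are functions of the neuron. For the first preactivation, $\|c_1\|_q\le\kappa$, and the higher coefficients and $E$ vanish. An affine layer acts termwise. It increases neither $\|E(t)\|_2$ nor $\|c_i\|_{q/i}$ for $1\le i\le r$, because $2<q/i\le q$.

At an activation, let the new coefficients $c_i'$ be the Taylor coefficients of $\tilde g\circ Q$ at $0$. The chain rule, the bound $|\tilde g'|\le1$ and Hölder's inequality give
$$\|c_i'\|_{q/i}\le\|c_i\|_{q/i}+C\sum_{\substack{i_1+\dots+i_s=i\\ s\ge2,\ i_1,\dots,i_s\ge1}}\ \prod_{j=1}^s\|c_{i_j}\|_{q/i_j}.$$
Induction on $i$ shows that $\|c_i\|_{q/i}\le C\kappa^iL^{i-1}$ at every layer, since each of the $L$ increments is at most $C\kappa^iL^{i-2}$. Hence the function $e=\max_{1\le i\le r}|c_i|^{1/i}$ satisfies $\|e\|_q\le C\kappa L^{1-1/r}$.

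We claim that, pointwise,
$$\Big|\tilde g(Q(t))-\sum_{i=0}^rc_i't^i\Big|\le Ce^{q/2}.$$
Where $e\le1$, we have $|Q^{(i)}|\le Ce^i$ on $[0,d]$ for $i\ge1$, so Taylor's theorem bounds the left side by $Ce^{r+1}$. Where $e>1$, both $|\tilde g(Q(t))-c_0'|$ and each $|c_i'|$ with $i\ge1$ are at most $Ce^r$. This proves the claim.

Since $\tilde g$ is $1$-Lipschitz, each activation therefore increases $\sup_t\|E(t)\|_2$ by at most
$$C\|e\|_q^{q/2}\le C\kappa^{q/2}L^{q/2-1}.$$
After $L$ layers the remainder is at most $C(\kappa L)^{q/2}$. The $d$-th difference annihilates $Q$, and the lemma follows. $\square$

Set $h=(16\pi d\,2^d)^{-1}$ and $R^2=32\cdot2^d$. By (U), choose a $g$-sum $\phi$ within $1/32$ of $\cos(\pi s/h)$ on $[-R,R]$. Define
$$G^+:L^\infty_k\to L^1_n,\qquad G^+(x)=\phi(Ax).$$
By (A.1), this network has $O(n)$ neurons and $L^p$ gain $O(1)$ for every $p\le P$.

**Lemma A.3.** *If an $L^q$ machine $\Phi$ of depth $L$ and gain at most $B$ is within $1/4$ of $G^+$ on the cube, then $BL^2\ge c\,n^{1/P-1/q}$.*

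*Proof.* Put $\Phi$ in normal form and smooth it with $\tau=1/(32BL)$. Let $j$ be uniform on $\{1,\dots,n\}$. Independently, let $x$ have independent coordinates with density $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$.

For a unit vector $a$, the derivative of $\sqrt{\rho^{\otimes k}}$ in direction $a$ has $L^2$ norm $\pi/2$, since the cross terms vanish. By Cauchy–Schwarz, $\|\partial_a\rho^{\otimes k}\|_1\le\pi$. Thus
$$|\mathbb EF(x+ta)-\mathbb EF(x)|\le\pi|t|\sup|F|.\tag{A.5}$$

Let $W_j(x)=\cos(\pi a_j\cdot x/h)$. The characteristic function $\hat\rho$ is real and even, and $k$ is even, so
$$\mathbb E|W_j|\ge\mathbb EW_j^2=\tfrac12+\tfrac12\,\hat\rho\big(2\pi/(h\sqrt k)\big)^k\ge\tfrac12.$$

Put $e_j=\min\{|\tilde\Phi_j-W_j|,2^d\}$. By (A.4), the hypothesis, the choice of $\phi$ and Chebyshev's inequality,
$$\mathbb Ee_j(x)\le\tfrac1{16}+\tfrac14+\tfrac1{32}+2^dR^{-2}=\tfrac38.$$

Since $\Delta^d_{ha_j}W_j=(-2)^dW_j$, we have
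$$|W_j(x)|\le2^{-d}|\Delta^d_{ha_j}\tilde\Phi_j(x)|+\sum_{i=0}^d2^{-d}\binom di\,e_j(x+iha_j).$$
The truncation in $e_j$ is harmless, because whenever it is active the right side is at least $1$. By (A.5), the last sum has mean at most $3/8+1/16$. Hence
$$\mathbb E|\Delta^d_{ha_j}\tilde\Phi_j(x)|\ge2^d/16.\tag{A.6}$$

Let $\lambda_j\in L^2$ represent the $j$-th coordinate of $T_L$. For every choice of signs, $\|\frac1n\sum\pm\lambda_j\|_2\le2B$. Averaging over signs gives $\sum\|\lambda_j\|_2^2\le4B^2n^2$, so $\frac1n\sum\|\lambda_j\|_2\le2B\sqrt n$.

Now apply Lemma A.2 with $\|ha_j\|_\infty\le k^{-1/2}$. Together with (A.6), it gives
$$1\le CB\sqrt n\,\tau\Big(\frac L{\tau\sqrt k}\Big)^{q/2}\le C\sqrt n\Big(\frac{BL^2}{\sqrt k}\Big)^{q/2}.$$
Since $k\ge n^{2/P}/2$, the lemma follows. $\square$

### A.4 Compressing Layers

Fix $2\le P<\infty$ and $1\le q<P'$. A continuous non-affine function has a nonzero second difference. We can therefore choose $\psi(s)=c\,(g(\alpha s+\beta)-g(\beta))$ with $\psi(1)+\psi(-1)=16$. Define
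$$G^-:L^\infty_n\to L^1_k,\qquad G^-(x)=A^*\psi(x).$$
This network has $n$ neurons and $L^p$ gain $O(1)$ for every $p\ge P'$.

**Lemma A.4.** *If an $L^q$ machine $\Phi$ of depth $L$ and gain at most $B$ is within $1/4$ of $G^-$ on the cube, then $(BL)^{2/q}\ge c\,n^{1/q-1/P'}$.*

*Proof.* Put $\Phi$ in normal form and smooth it with $\tau=1/(8BL)$. Write
$$D_jF=F|_{x_j=1}+F|_{x_j=-1}-2F|_{x_j=0}.$$

*Upper bound on second differences.* Let $\delta_j$ be the $L^2$ norm of the image of the $j$-th basis vector under $T_0$. Averaging over sign vectors gives $\sum\delta_j^2\le1$.

Changing $x_j$ from $0$ to $\pm1$ changes each hidden preactivation by some $u$ with $\|u\|_2\le\delta_j$. Since $1\le2/q\le2$, the remainder in (A.2) is at most $2\tau^{1-2/q}|u|^{2/q}$. Its $L^q$ norm is thus at most $2\tau^{1-2/q}\delta_j^{2/q}$.

Each activation multiplies the incoming second difference by $\tilde g'$ and adds two such remainders. The middle layers are contractions on $L^q$. By Hölder's inequality,
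$$\sum_j\sup_x\|D_j\tilde\Phi\|_1\le8BL\tau^{1-2/q}\sum_j\delta_j^{2/q}\le(8BL)^{2/q}\,n^{1-1/q}.\tag{A.7}$$

*Lower bound.* Let $\zeta$ be uniform on $[-1,1]^k$. Given $\zeta$, choose the coordinates $x_j\in\{-1,0,1\}$ independently, with
$$\Pr(x_j=1)=\Pr(x_j=-1)=\frac{1+\sin(a_j\cdot\zeta)}4 .$$
Integration by parts gives $\mathbb E[\zeta_if(\zeta)]=\frac12\mathbb E[(1-\zeta_i^2)\partial_if(\zeta)]$. Applying this to $f=\mathbb E[F_i(x)\mid\zeta]$ yields, for every $F:\{-1,0,1\}^n\to\mathbb R^k$,
$$\mathbb E\langle F(x),\zeta\rangle=\frac1{8k}\sum_{i,j}a_{ji}\,\mathbb E\big[(1-\zeta_i^2)\cos(a_j\cdot\zeta)\,D_jF_i(x)\big].\tag{A.8}$$

For $F=G^-$ we have $D_jF_i=16ka_{ji}/n$. Moreover,
$$\mathbb E[(1-\zeta_i^2)\cos(a_j\cdot\zeta)]\ge\tfrac23-\tfrac12\mathbb E(a_j\cdot\zeta)^2=\tfrac12.$$
So $\mathbb E\langle G^-(x),\zeta\rangle\ge1$.

Since $\|\zeta\|_\infty\le1$, the hypothesis and (A.4) give $\mathbb E\langle\tilde\Phi(x),\zeta\rangle\ge1/2$. Then (A.8), applied to $\tilde\Phi$, forces
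$$\sum_j\sup_x\|D_j\tilde\Phi\|_1\ge4\sqrt k.$$
Compare this with (A.7) and use $k\ge n^{2/P}/2$. $\square$

*Proof of Theorem 4.1.* If $q>2$, take $P=\max(p,2)$ and $G=G^+$. Then $\gamma=1/P-1/q$, and Lemma A.3 applies. If $q<2$, take $P=\max(p',2)$ and $G=G^-$. Then $\gamma=1/q-1/P'$, and Lemma A.4 applies.

For the converse, let $r$ be the exponent between $p$ and $2$ with $|1/r-1/q|=\gamma$. It is finite. By Theorem 3.2, part 1, the machine has $L^r$ gain at most $2B$ for some masses $\mu_\nu$ on its $N$ neurons. Replacing them by $\mu_\nu^{q/r}$ and passing to the $L^q$ norm costs at most $N^{|1/r-1/q|}$. $\square$

### A.5 From Finite Resolution to the Continuum

*Proof of Theorem 3.2, part 2.* By part 1, an $L^\infty$ machine is an $L^q$ machine for every finite $q\ge2$. We may therefore assume $q<\infty$. Choose $P$ as in the proof of Theorem 4.1, and let $A_m$ be the matrix (A.1) for $n=2^m$.

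Split the binary digits of $t\in I$ into disjoint blocks, one of length $m+1$ for each large $m$. The first digit of block $m$ determines a sign $r_m(t)$. Its other digits determine an index $j_m(t)\in\{1,\dots,n\}$, and the first $\log_2k$ of those determine an index $i_m(t)\in\{1,\dots,k\}$. Define
$$U_mx=r_m\,x_{i_m},\qquad V_my=r_m\,y_{j_m},\qquad\mathbf A=\sum_mV_mA_mU_m^*.$$

The $U_m$ are isometries into $L^2(I)$ with mutually orthogonal ranges. Khintchine's inequality in the signs $r_m$, followed by Minkowski's inequality, gives
$$\|\mathbf A\xi\|_P\le\sqrt P\Big(\sum_m\|A_mU_m^*\xi\|_P^2\Big)^{1/2}\le C\|\xi\|_2.$$
So $\mathcal K^+\xi=\phi(\mathbf A\xi)$ is an $L^p$ machine of depth one when $p\le P$. Likewise $\mathcal K^-\xi=\mathbf A^*\psi(\xi)$ is one when $p\ge P'$. Take $\mathcal K=\mathcal K^+$ if $q>2$, and $\mathcal K=\mathcal K^-$ if $q<2$.

Each of these contains the finite witness at every scale $m$:

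- For $\xi=U_mx$, averaging $\mathcal K^+\xi$ over the sets $\{r_m=1,\ j_m=j\}$ gives $G^+(x)$.
- For $\xi=\mathbf 1_{\{r_m=1\}}x_{j_m}$, we have $2U_m^*\mathcal K^-\xi=G^-(x)$, because $\psi(0)=0$.

In both cases the input map is a contraction for the supremum norm, and the output map has norm at most $2$ on $L^1$.

To make the inputs continuous, multiply them by a continuous function $\eta:I\to[0,1]$ that vanishes at their finitely many possible jumps. Since $\mathcal K$ is Lipschitz for the $L^2$ norm, this changes its value by $O(\|1-\eta\|_2)$ uniformly on the cube, which can be made arbitrarily small.

Suppose an $L^q$ machine $\mathcal D$ had $\operatorname{dist}(\mathcal D,\mathcal K)<1/8$. Composing it with these maps would give, for every large $m$, an $L^q$ machine within $1/4$ of the finite witness. Its depth would be that of $\mathcal D$ and its gain at most twice that of $\mathcal D$. This contradicts Theorem 4.1 as $m\to\infty$. $\square$

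### A.6 Sufficiency of Hilbert Layers

*Proof of Theorem 3.3.* Remove the biases by adjoining, to the input and to each hidden node, one coordinate that carries the constant $1$. By homogeneity of ReLU, we may then assume $K_G\|T_\ell\|\le1$ for all $\ell$.

Let $\mathcal C_\ell=\{y^2:y\in X_\ell\}$, which is a convex cone. For $h\in\mathcal C_\ell$ and $h'\in\mathcal C_{\ell+1}$, write $h\to h'$ if some finite family $y_i\in X_\ell$ satisfies
$$\sum y_i^2\le h,\qquad h'\le\sum(T_\ell y_i)^2.$$
This relation is preserved by sums and positive multiples. By (K), it implies $\|\sqrt{h'}\|\le\|\sqrt h\|$. Define
$$F_L(h)=\sup\Big\{\sum\|T_Ly_i\|_1^2:\sum y_i^2\le h\Big\},\qquad F_\ell(h)=\sup_{h\to h'}F_{\ell+1}(h'),$$
$$S_1(h)=\inf\Big\{\sum\|\xi_i\|_\infty^2:h\le\sum(T_0\xi_i)^2\Big\}.$$
The $F_\ell$ are nonnegative and superlinear, while $S_1$ is monotone, sublinear and possibly infinite. By (K) and (A.3),
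$$F_1(h)\le\|\sqrt h\|^2\le S_1(h).$$

Suppose that a monotone sublinear $S_\ell\ge F_\ell$ has been constructed. Then $Y_\ell=\{y:S_\ell(y^2)<\infty\}$ is an ideal of $X_\ell$. On the vector space $\{h:\sqrt{|h|}\in Y_\ell\}$, the function $h\mapsto S_\ell(h_+)$ is finite and sublinear. The sandwich form of the Hahn–Banach theorem gives a linear functional $w_\ell$ on this space with
$$F_\ell\le w_\ell\le S_\ell$$
on the positive cone. For $\ell<L$, put
$$S_{\ell+1}(h')=\inf\{w_\ell(h):\sqrt h\in Y_\ell,\ h\to h'\}.$$
This is monotone and sublinear. It dominates $F_{\ell+1}$, since $w_\ell(h)\ge F_\ell(h)\ge F_{\ell+1}(h')$ whenever $h\to h'$. The induction therefore continues.

Give $Y_\ell$ the seminorm $w_\ell(y^2)^{1/2}$. By construction, every map in the chain $X_0\to Y_1\to\dots\to Y_L\to L^1$ is a contraction. Each seminorm is a lattice seminorm whose square is additive on disjoint elements.

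By the representation theorem for abstract $L^2$ spaces (Lindenstrauss and Tzafriri, 1979, Theorem 1.b.2), the completion of $Y_\ell$ modulo its null ideal is lattice isometric to an $L^2$ space. The quotient maps are lattice homomorphisms, so they commute with ReLU, and the resulting machine computes the same map.

Finally, $C(I)$ is separable, so the hidden signals are supported on a $\sigma$-finite part of each measure space. We restrict to those parts. $\square$

### A.7 Necessity of Hilbert Layers

*Proof of Theorem 3.4.* We build the witness, reduce to finite resolution, and then extract disjoint vectors from any machine that approximates it.

**The witness.** For $n=4^m$, let $H=H_m=(\frac12J-\mathrm{Id})^{\otimes m}$, where $J$ is the $4\times4$ matrix of ones. This matrix is symmetric and orthogonal, has entries $\pm n^{-1/2}$, and fixes constant vectors.

Split the binary digits of $I$ into blocks of lengths $2m$. Let $E_m$ be conditional expectation on block $m$, and let $E_0$ be the mean. The ranges of the projections $E_m-E_0$ are mutually orthogonal, so
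$$\mathbf H=E_0+\sum_{m\ge1}H_m(E_m-E_0)$$
is a contraction on $L^2(I)$. It acts as $H_m$ on functions of block $m$.

By (U), the $g$-sums take arbitrary values at any three points. Choose one, $\chi_0$, with $\chi_0(0)=-1$ and $\chi_0(\pm1)=1$. Put
$$R=8(1+\operatorname{Lip}\chi_0),\qquad\varepsilon_0=\frac1{256R},\qquad\mathcal K\xi=\mathbf H\chi_0(R\,\mathbf H\xi).$$

**Reduction to finite resolution.** Suppose $\operatorname{dist}(\mathcal D,\mathcal K)<\varepsilon_0$. Restrict to block $m$, making the inputs continuous as in Section A.5. This gives a machine $\Phi_0:L^\infty_n\to L^1_n$ with the hidden nodes of $\mathcal D$ and with operator norms bounded independently of $n$. For $\|x\|_\infty\le R$, it is within $2\varepsilon_0$ of $G(x)=H\chi_0(Hx)$.

Let $[\cdot]$ denote coordinatewise clipping to $[-R,R]$, and put $\Phi(x)=[\Phi_0([x])]$. This adds two hidden nodes, $L^\infty_n$ and $L^1_n$. Let $L$ be the new depth. Fix $\Lambda$, independent of $n$, with $\Lambda\ge\prod_\ell\max(1,K_G\|T_\ell\|)$.

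Let $s_1,\dots,s_n$ be independent and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $x=Hs$. Then $G(x)=H\chi_0(s)$, and $\chi_0(s)$ is a uniform sign vector. Each coordinate of $x$ and of $G(x)$ has fourth moment at most $3$. Since $(|t|-R)_+\le t^2/(4R)$, clipping changes either vector by at most $1/R$ in root mean square. Passing through $[G([x])]$ and $[G(x)]$, we get
$$\big(\mathbb E\|\Phi(x)-G(x)\|_2^2\big)^{1/2}\le(4R\varepsilon_0)^{1/2}+\frac{\operatorname{Lip}\chi_0+1}R=\frac14.\tag{A.9}$$

**Smoothing.** Let $\omega=(s,j,\pm)$, where $j$ and the sign are uniform and independent of $s$. This is a finite probability space. Put $h_j=\sqrt nHe_j\in\{\pm1\}^n$, where $e_j$ is the $j$-th basis vector, and set
$$x_\omega=H(s-s_je_j),\qquad x_\omega'=x_\omega\pm h_j/\sqrt n.$$

We smooth the layers in order. Once the layers before $\ell$ have been smoothed, define
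$$u_{\ell,\omega}=\sqrt n\,\big(z_\ell(x'_\omega)-z_\ell(x_\omega)\big),\qquad\sigma_\ell=(\mathbb E\,u_{\ell,\omega}^2)^{1/2}\in X_\ell.$$
On $C(K)$ summands, add $1$ to $\sigma_\ell$, which makes the derivatives below continuous in $\nu$. Smooth neuron $\nu$ at scale $\epsilon\sigma_\ell(\nu)$. Where $\sigma_\ell=0$, all the $u_{\ell,\omega}$ vanish, so we leave the activation unchanged there and take its derivative to be $0$.

The activations are $1$-Lipschitz and $|h_j|=1$ coordinatewise. Repeated use of (K) therefore gives, for any $\omega_1,\dots,\omega_N$ and $c\in\mathbb R^N$,
$$\Big\|\Big(\sum_ic_i^2u_{\ell,\omega_i}^2\Big)^{1/2}\Big\|\le\Lambda|c|_2.\tag{A.10}$$
In particular, $\|\sigma_\ell\|$ is bounded independently of $n$.

The smoothed machine $\tilde\Phi$ thus differs from $\Phi$ by $O(\epsilon)$ in $L^1_n$, and both are bounded by $R$. Fix $\epsilon>0$, independent of $n$, so that they differ by at most $1/4$ in $L^2_n$. Since $\|G(x)\|_2=1$, (A.9) gives
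$$1\le2\,\mathbb E\langle\tilde\Phi(x),G(x)\rangle=\mathbb E\,\sqrt n\,\big\langle\tilde\Phi(x'_\omega)-\tilde\Phi(x_\omega),h_j\big\rangle.\tag{A.11}$$
The equality follows by writing $G(x)=n^{-1/2}\sum_j\chi_0(s_j)h_j$ and averaging the $j$-th term over $s_j$.

**Locating the nonlinearity.** Let $M_{\ell,\omega}$ be multiplication by the derivative of the smoothed activation at $z_\ell(x_\omega)$. Define the remainders and the backpropagated functionals by
$$\rho_{\ell,\omega}=\sqrt n\,\big(y_\ell(x'_\omega)-y_\ell(x_\omega)\big)-M_{\ell,\omega}u_{\ell,\omega},\qquad\lambda_{\ell,\omega}=T_\ell^*M_{\ell+1,\omega}^*\cdots M_{L,\omega}^*T_L^*h_j.$$
We have $|M_{\ell,\omega}^*\lambda|\le|\lambda|$ in the dual lattice. Applying (K) to the adjoints gives
$$\Big\|\Big(\sum_ic_i^2|\lambda_{\ell,\omega_i}|^2\Big)^{1/2}\Big\|_{X_\ell^*}\le\Lambda|c|_2.\tag{A.12}$$

Expand the difference in (A.11) layer by layer. The purely linear term is odd in the sign $\pm$, so it has mean zero. What remains gives
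$$1\le\sum_{\ell=1}^L\mathbb E\,\langle|\lambda_{\ell,\omega}|,|\rho_{\ell,\omega}|\rangle.$$

Put $v_{\ell,\omega}=(|u_{\ell,\omega}|-n^{1/4}\sigma_\ell)_+$. Use the quadratic bound in (A.2) where $|u_{\ell,\omega}|\le2n^{1/4}\sigma_\ell$, and the linear bound elsewhere. This gives
$$|\rho_{\ell,\omega}|\le\epsilon^{-1}n^{-1/4}|u_{\ell,\omega}|+4v_{\ell,\omega}.$$
By (A.10) and (A.12), the first term contributes at most $L\Lambda^2\epsilon^{-1}n^{-1/4}$ in total. So for large $n$, some layer $\ell$ satisfies
$$\mathbb E\,\langle|\lambda_{\ell,\omega}|,v_{\ell,\omega}\rangle\ge2\kappa,\qquad\kappa=\frac1{16L}.$$
If $X_\ell$ is a direct sum, restrict $v_{\ell,\omega}$ to the summand with the largest contribution and divide $\kappa$ by the number of summands. We now drop the index $\ell$.

**Disjoint vectors.** We always have $\langle|\lambda_\omega|,v_\omega\rangle\le\Lambda^2$. Hence the event $\Omega'=\{\langle|\lambda_\omega|,v_\omega\rangle\ge\kappa\}$ has probability at least $\kappa/\Lambda^2$. By Chebyshev's inequality, $\Pr(v_\omega(\nu)>0)\le n^{-1/2}$ at each neuron.

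Fix $N$ and draw $\omega_1,\dots,\omega_N$ independently, conditioned on $\Omega'$. Write $v_i=v_{\omega_i}$ and $\lambda_i=\lambda_{\omega_i}$, and set
$$f_i=\Big(v_i-\sum_{i'\ne i}v_{i'}\Big)_+.$$
These functions are disjointly supported, and $0\le v_i-f_i\le\sum_{i'\ne i}\min(v_i,v_{i'})$. For $i'\neq i$ we have the pointwise bound
$$\mathbb E[\min(v_i,v_{i'})\mid\omega_i]\le\frac{\Lambda^2}{\kappa\sqrt n}\,v_i.$$
All expectations are finite sums, so
$$\mathbb E\sum_i\langle|\lambda_i|,v_i-f_i\rangle\le\frac{N^2\Lambda^4}{\kappa\sqrt n}.$$
For large $n$ this is less than $\kappa/2$. Some draw therefore has $\langle|\lambda_i|,f_i\rangle\ge\kappa/2$ for every $i$.

By disjointness, $|\sum c_if_i|=(\sum c_i^2f_i^2)^{1/2}$. Since $f_i\le|u_{\omega_i}|$, (A.10) gives $\|\sum c_if_i\|\le\Lambda|c|_2$. In the other direction, the lattice Cauchy–Schwarz inequality (Lindenstrauss and Tzafriri, 1979, Proposition 1.d.2) and (A.12) give
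$$\frac\kappa2|c|_2^2\le\sum_ic_i^2\langle|\lambda_i|,f_i\rangle\le\Big\langle\Big(\sum c_i^2|\lambda_i|^2\Big)^{1/2},\Big(\sum c_i^2f_i^2\Big)^{1/2}\Big\rangle\le\Lambda|c|_2\,\Big\|\sum c_if_i\Big\|.$$

Thus, for every $N$, some node or summand contains $N$ disjoint vectors that satisfy Definition 3.1, after rescaling, with $C=2\Lambda^2/\kappa$. For large $N$ this cannot be the added $L^\infty_n$ or $L^1_n$, where norms of disjoint vectors combine by a maximum or a sum. The machine $\mathcal D$ has finitely many nodes and summands, so one of them occurs for arbitrarily large $N$. It contains Euclidean layers. $\square$
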